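\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sph}{\mathcal{S}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{Outer limits of subdifferentials for pointwise minima: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eberhard, Roshchina and Sang on outer
limits of subdifferentials of min-max type functions. The proof minimises a
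penalised difference quotient over one fixed ball, and a single inequality
controls both the minimiser and its subgradient. We also obtain the exact
formula for piecewise affine functions directly.
\end{abstract}

\section{Introduction}

Outer limits of subdifferentials are of interest mainly because they certify
error bounds. For a continuous function $f$ on an open set $X\subseteq\R^n$ and
a point $\bar x\in X$, the error bound modulus
\[
\Er f(\bar x)=\liminf_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}
\frac{f(x)-f(\bar x)}{\dist(x,\{z\in X\mid f(z)\le f(\bar x)\})}
\]
is at least the distance from the origin to the set
\[
\partial^>f(\bar x):=\Limsup_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\partial f(x),
\]
and the two numbers agree when $f$ is convex (see \cite{FHKO}). Here
$\partial f$ is the Fr\'echet subdifferential, and $\partial^>f(\bar x)$ is the
closed set of all limits of sequences $y_k\in\partial f(x_k)$ with
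$x_k\to\bar x$ and $f(x_k)>f(\bar x)$. One would like to find elements of this
set using only first order information at $\bar x$.

C\'anovas, Henrion, L\'opez and Parra \cite{CHLP} did this for finite maxima of
smooth functions. Eberhard, Roshchina and Sang \cite[Theorem~1]{ERS} extended
their estimate to finite minima of functions with sublinear Hadamard
directional derivatives, and thereby settled a question of Li, Meng and Yang
\cite{LMY1}. The proof in \cite{ERS} first establishes a uniform first order
expansion and localises the active indices. It then minimises a penalised
function over a two-parameter family of balls, rules out boundary minimisers by
contradiction, and ends with a diagonal choice of the parameters.

Li, Meng and Yang \cite[Lemma~3.1]{LMY2} later adapted this construction to
locally lower semicontinuous functions, again with two parameters, and with two
successive passages to the limit followed by a diagonal argument. A counterpart
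for sets is due to Gfrerer, Ye and Zhou \cite[Lemma~3]{GYZ}. It is deduced from
a result on approximation of normals under set convergence
\cite[Exercise~6.18]{RW}, which supplies the required nearby points.

In this paper we prove the theorem of \cite{ERS} (Theorem~\ref{thm:main}) with
one parameter and one ball, and without subsequences, diagonal choices or
arguments by contradiction. The point is that the definition of a Fr\'echet
subgradient already makes the given direction an approximate minimiser of a
tilted difference quotient on a \emph{fixed} ball. The quadratic penalty alone
then drives the exact minimiser to the centre, so the ball need not shrink and
its boundary need not be examined. The same idea shortens the proof of the more
general statement from \cite{LMY2} (Proposition~\ref{prop:general}). The
equality for piecewise affine functions is treated in Theorem~\ref{thm:affine}.

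The results themselves are known, and so are the tools. Up to rescaling, the
penalty is the one used in \cite{ERS}. The way we bound its minimiser is the
elementary finite-dimensional proof of a variational principle (compare
\cite{HU,BP}), and minimisation over a fixed ball is familiar from the stability
theory of viscosity solutions \cite{CEL}. In contrast with that stability
argument, we do not need uniform convergence of the difference quotients, and
we take their limit in one direction only.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar
product and norm, $\Ball$ for the closed unit ball and $\Sph$ for its boundary.

\section{Preliminaries}

Let $g$ be a function on an open subset of $\R^n$, finite at $x$. Its
\emph{Fr\'echet subdifferential} $\partial g(x)$ consists of the vectors $v$
such that, for every $\eta>0$,
\begin{equation}\label{eq:frechet}
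g(x+s)-g(x)-\langle v,s\rangle\ge-\eta\|s\|
\quad\text{for all sufficiently small } s.
\end{equation}
Its \emph{Hadamard directional derivative} is the limit
\[
g'(x;p)=\lim_{t\downarrow0,\;q\to p}\frac{g(x+tq)-g(x)}{t}.
\]
If this limit exists and is finite for every $p$, and is sublinear in $p$, then
\begin{equation}\label{eq:support}
\partial g(x)=\{v\mid\langle v,\cdot\rangle\le g'(x;\cdot)\},
\qquad
g'(x;p)=\max_{v\in\partial g(x)}\langle v,p\rangle .
\end{equation}
The first equality is the textbook description of Fr\'echet subgradients
\cite[Exercise~8.4]{RW}. The second holds because a finite sublinear function
is the maximum of its linear minorants.

Unless stated otherwise, $X\subseteq\R^n$ is open, $\bar x\in X$, and
\begin{equation}\label{eq:min}
f=\min_{i\in I}f_i ,
\end{equation}
where $I$ is finite, each $f_i:X\to\R$ has a finite sublinear Hadamard
directional derivative at $\bar x$, and $f$ is lower semicontinuous. (The
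standing assumption in \cite{ERS} is that $f$ is continuous.) Put
$I(\bar x)=\{i\in I\mid f_i(\bar x)=f(\bar x)\}$, and for $p\in\Sph$ let
\begin{align*}
I(\bar x,p)&=\Bigl\{i\in I(\bar x)\Bigm|
 f_i'(\bar x;p)=\min_{j\in I(\bar x)}f_j'(\bar x;p)\Bigr\},\\
F(p)&=\bigcap_{i\in I(\bar x,p)}\ \Argmax_{v\in\partial f_i(\bar x)}\langle v,p\rangle .
\end{align*}
By \eqref{eq:support}, $I(\bar x,p)$ is the index set used in \cite{ERS}.

As $t\downarrow0$ and $q\to p$, the quotient $(f_i(\bar x+tq)-f(\bar x))/t$
tends to $f_i'(\bar x;p)$ if $i\in I(\bar x)$, and to $+\infty$ otherwise. Since
$I$ is finite, $f'(\bar x;p)$ exists and is the least of these limits. Thus
\begin{equation}\label{eq:limits}
\lim_{t\downarrow0,\;q\to p}\frac{f_i(\bar x+tq)-f(\bar x)}{t}\quad
\begin{cases}
=f'(\bar x;p), & i\in I(\bar x,p),\\
>f'(\bar x;p), & i\in I\setminus I(\bar x,p).
\end{cases}
\end{equation}

\section{Outer limits for pointwise minima}

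The whole argument is contained in the following lemma.

\begin{lemma}\label{lem:main}
Let $f$ be as in \eqref{eq:min}, $p\in\Sph$ and $y\in F(p)$. There are vectors
$q_t$, defined for all small $t>0$, such that $q_t\to p$ as $t\downarrow0$ and
\[
y+2(p-q_t)\in\partial f(\bar x+tq_t).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:support} and \eqref{eq:limits} we have
$\langle y,p\rangle=f'(\bar x;p)$. Put
\[
g_{i,t}(q)=\frac{f_i(\bar x+tq)-f(\bar x)}{t}-\langle y,q\rangle,
\qquad g_t=\min_{i\in I}g_{i,t},
\]
so that $g_t(p)\to0$ as $t\downarrow0$. By \eqref{eq:limits} there is a ball
$K=p+r\Ball$, $r>0$, on which the functions $g_{i,t}$ with
$i\notin I(\bar x,p)$ are positive for all small $t$. For $i\in I(\bar x,p)$ we
have $y\in\partial f_i(\bar x)$, so for every $\eta>0$ the definition
\eqref{eq:frechet} gives $g_{i,t}(q)\ge-\eta\|q\|$ on $K$ for all small $t$.
Hence $\liminf_{t\downarrow0}\inf_Kg_t\ge0$.

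Let $q_t$ minimise the lower semicontinuous function $g_t+\|\cdot-p\|^2$ over
$K$. Comparing its values at $q_t$ and at $p$, we get
\begin{equation}\label{eq:key}
\|q_t-p\|^2\le g_t(p)-\inf_Kg_t\longrightarrow0 .
\end{equation}
So $q_t\to p$, and for small $t$ the set $\bar x+tK$ is a neighbourhood of
$x_t=\bar x+tq_t$. After expanding the square and multiplying by $t$, the
minimality of $q_t$ reads
\begin{equation}\label{eq:prox}
f(x)\ge f(x_t)+\langle y+2(p-q_t),x-x_t\rangle-\tfrac1t\|x-x_t\|^2
\qquad\forall x\in\bar x+tK .
\end{equation}
Therefore $y+2(p-q_t)\in\partial f(x_t)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1 and Corollary~1]{ERS}}]\label{thm:main}
For $f$ as in \eqref{eq:min},
\begin{equation}\label{eq:main}
\cl\Biggl(\,\bigcup_{\substack{p\in\Sph\\ f'(\bar x;p)>0}}\
\bigcap_{i\in I(\bar x,p)}\ \Argmax_{v\in\partial f_i(\bar x)}\langle v,p\rangle\Biggr)
\subseteq
\Limsup_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\partial f(x).
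\end{equation}
\end{theorem}

\begin{proof}
Let $f'(\bar x;p)>0$ and $y\in F(p)$. Lemma~\ref{lem:main} gives subgradients
tending to $y$ at the points $x_t=\bar x+tq_t\to\bar x$. Since $q_t\to p$, we
have $(f(x_t)-f(\bar x))/t\to f'(\bar x;p)>0$, so $f(x_t)>f(\bar x)$ for small
$t$. Thus $y$ belongs to the right-hand side, which is closed.
\end{proof}

The next example shows that the semicontinuity of $f$ cannot simply be omitted.

\begin{example}
Let $w(x)=1$ for irrational $x$, and $w(a/b)=1/b$ for a fraction in lowest
terms with $b\ge1$. The function $f(x)=x+x^2w(x)$ is differentiable at
$\bar x=0$ with derivative $1$, so the left-hand side of \eqref{eq:main} is
$\{1\}$. At each $x\ne0$ we have $\liminf_{z\to x}f(z)=x<f(x)$, whence
$\partial f(x)=\emptyset$. The right-hand side is therefore empty.
\end{example}

The case of a single function answers the question from \cite{LMY1}.

\begin{corollary}[{\cite[Corollary~2]{ERS}}]\label{cor:single}
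Suppose that $f:X\to\R$ is lower semicontinuous and has a finite sublinear
Hadamard directional derivative $\sigma=f'(\bar x;\cdot)$. Then
\[
\partial^>\sigma(0)
=\cl\bigcup_{\substack{p\in\Sph\\ \sigma(p)>0}}\
\Argmax_{v\in\partial f(\bar x)}\langle v,p\rangle
\subseteq\partial^>f(\bar x).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:support}, $\sigma$ is the support function of
$\partial f(\bar x)$, so
$\partial\sigma(tp)=\Argmax_{v\in\partial f(\bar x)}\langle v,p\rangle$ for all
$t>0$. This gives the equality. The inclusion is Theorem~\ref{thm:main} with
$|I|=1$.
\end{proof}

\begin{remark}
Let $f$ be a finite maximum of $C^1$ functions, and let $a_j$, $j\in J$, be the
gradients at $\bar x$ of the active ones, so that
$\partial f(\bar x)=\co\{a_j\mid j\in J\}$. Suppose that
$\langle a_j,d\rangle=1$ for $j$ in a nonempty set $D\subseteq J$, and that
$\langle a_j,d\rangle<1$ for $j\in J\setminus D$. Then $f'(\bar x;d)=1$ and $d$
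exposes the face $\co\{a_j\mid j\in D\}$, which therefore lies in
$\partial^>f(\bar x)$. This is the estimate of \cite[Theorem~3.2]{CHLP} without
affine independence, as in \cite[Corollary~3]{ERS}.
\end{remark}

To complete the comparison with \cite{LMY2}, we show that the bound
\eqref{eq:key} also works without the structure \eqref{eq:min}. The ball now
depends on the accuracy required. This proposition is not used elsewhere in the
paper.

\begin{proposition}[{cf.\ \cite[Lemma~3.1(a)]{LMY2}}]\label{prop:general}
Let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar x$,
and put
\[
\Delta_t(q)=\frac{f(\bar x+tq)-f(\bar x)}{t},\qquad
h(p)=\liminf_{t\downarrow0,\;q\to p}\Delta_t(q).
\]
If $h(p)$ is finite and $y\in\partial h(p)$, then there are $t_k\downarrow0$,
$q_k\to p$ and $y_k\to y$ with $y_k\in\partial f(\bar x+t_kq_k)$ and
$\Delta_{t_k}(q_k)\to h(p)$.
\end{proposition}

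\begin{proof}
Put $g_t=\Delta_t-\langle y,\cdot\rangle$ and $c=h(p)-\langle y,p\rangle$, and
fix $\varepsilon\in(0,1/2)$. By \eqref{eq:frechet} there is
$r\in(0,\varepsilon)$ with $h-\langle y,\cdot\rangle>c-\varepsilon^2r$ on
$p+2r\Ball$. By the definition of $h$, each point of this ball has a
neighbourhood on which $g_t>c-\varepsilon^2r$ for all small $t$. By compactness
this holds on the whole ball for all small $t$. Choose such a $t<\varepsilon$
and a point $p'\in p+r\Ball$ with $g_t(p')<c+\varepsilon^2r$.

Let $q$ minimise $g_t+\|\cdot-p'\|^2/r$ over $p'+r\Ball$. Comparison with $p'$
gives $|g_t(q)-c|<\varepsilon^2r$ and $\|q-p'\|<\sqrt2\,\varepsilon r<r$.
Expanding the square as in \eqref{eq:prox}, we find that
$y+2(p'-q)/r\in\partial f(\bar x+tq)$. This vector is within $3\varepsilon$ of
$y$, and $\|q-p\|<2\varepsilon$. Now let $\varepsilon\downarrow0$.
\end{proof}

\section{Equality for piecewise affine functions}

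A piecewise affine function agrees locally with its first order approximation,
and this yields the reverse of \eqref{eq:main}.

\begin{theorem}[{\cite[Theorem~3]{ERS}}]\label{thm:affine}
Suppose that each $f_i$ in \eqref{eq:min} is a maximum of finitely many affine
functions. Then
\begin{equation}\label{eq:affine}
\bigcup_{\substack{p\in\Sph\\ f'(\bar x;p)>0}}F(p)=\partial^>f(\bar x).
\end{equation}
\end{theorem}

\begin{proof}
The inclusion ``$\subseteq$'' is Theorem~\ref{thm:main}. Each $F(p)$ is an
intersection of faces of the polytopes $\partial f_i(\bar x)$, so the left-hand
side is a finite union of closed sets. It therefore suffices to show that it
contains $\partial f(x)$ whenever $x$ is near $\bar x$ and $f(x)>f(\bar x)$.

Write $h_i=f_i'(\bar x;\cdot)$. On a small open ball about $\bar x$ we have
$f=\min_{i\in I(\bar x)}f_i$, and $f_i=f(\bar x)+h_i(\cdot-\bar x)$ for
$i\in I(\bar x)$. Let $x=\bar x+tp$ lie in this ball, with $t>0$, $p\in\Sph$ and
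$f(x)>f(\bar x)$. Then $f(x)=f(\bar x)+tf'(\bar x;p)$, so $f'(\bar x;p)>0$.

Take $v\in\partial f(x)$ and $i\in I(\bar x,p)$. Since $f_i\ge f$ with equality
at $x$, we have $v\in\partial f_i(x)=\partial h_i(tp)$. By convexity,
\[
h_i(s)\ge h_i(tp)+\langle v,s-tp\rangle\qquad\forall s\in\R^n .
\]
The choices $s=0$ and $s=2tp$ give $\langle v,p\rangle=h_i(p)$, and the
inequality then becomes $h_i\ge\langle v,\cdot\rangle$. By \eqref{eq:support},
$v$ belongs to $\partial f_i(\bar x)$ and maximises $\langle\cdot,p\rangle$
over it. Hence $v\in F(p)$.
\end{proof}

\end{document}
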